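# Near-Minimax Surveillance in an Abruptly Changing World in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot moves on a graph and takes noisy readings of a reward field. The field belongs to a known catalog of feature maps and jumps from one map to another at most $\zeta$ times in $T$ steps. We give a polynomial-time path planner whose regret, for every graph and every catalog, is within a polylogarithmic factor of the best worst-case regret achievable on that same graph and catalog. The comparison carries two additive terms: one crossing of the graph per change, and a noise term of order at most $\sqrt{\zeta T}$. For binary maps with widely spread events, both terms are absorbed. The main tool is an algorithm that interleaves inspection tours at all time scales without multiplying their approximation ratios. The result extends to teams of a fixed size. We also show that efficient planners must lose a power of the logarithm, under a standard complexity assumption, and that knowledge of $\zeta$ is necessary.**

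## I. Introduction

A robot that monitors a forest or a bay must stay near the event it is recording. It must also check, from time to time, whether a more important event has begun elsewhere. Srivastava, Reverdy, and Leonard [1] modeled this task as a Gaussian multiarmed bandit (MAB) problem in which each event has a spatial feature map, events change abruptly, and travel is costly. Their regret theorems assume an uncorrelated prior, which discards the spatial structure. They treat travel by limiting the number of transitions, without regard to geometry.

The best route depends on how structure and geometry interact. One event may be visible from the robot's present position, another may require a long search, and a site with no reward may reveal many events at once. A bound in terms of the number of arms cannot reflect these differences. We therefore ask whether one efficient planner can be nearly optimal for *each* environment and *each* catalog of feature maps.

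For $N$ unrelated arms and free movement, the worst-case regret with $\zeta$ changes is of order $\sqrt{N\zeta T}$ up to logarithms [2, 3]. Black-box methods aim to transfer stationary rates to changing environments [4, 5]. For a known catalog of $M$ maps and free movement, Hong et al. [6] obtain regret $O(T^{2/3}\sqrt{M\zeta\log T})$. Movement on a graph is treated in [7] for stationary, unrelated arms. Optimality for general reward structures has been studied asymptotically [8] and through the decision-estimation coefficient [9, 10], in both cases without changes or travel.

In path planning, the closest results are the polylogarithmic approximations of Gupta, Nagarajan, and Ravi [11] and of Lim, Hsu, and Lee [12]. Their main theorems concern the travel needed to identify one fixed hypothesis from noiseless readings. Alamdari, Fata, and Smith [13] approximate optimal patrols when the sites to be revisited and their priorities are given. In our problem the planner must also decide which sites to inspect and how often, while it collects reward and the hypothesis changes.

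In this paper, we give a policy that runs in time polynomial in $N$, $M$, and $T$ and has regret at most

$$
C\Lambda^{11}\Big(R^*+\zeta D+\min\big\{\sigma\sqrt{\zeta T},\ \zeta\sigma^2/\delta\big\}\Big). \tag{1}
$$

Here $C$ is an absolute constant, $\Lambda=\lceil\log_2(NMT)\rceil$, and $R^*$ is the minimax regret of the given instance over all policies, with no limit on their computation. The diameter of the graph is $D$, the noise variance is $\sigma^2$, and $\delta$ is the smallest nonzero difference between two maps at a site. We assume no minimum size of changes and no minimum time between them. To our knowledge, this is the first efficient approximation of the minimax regret for arbitrary catalogs with changes and travel.

In Section III, we extract a random open-loop walk from a near-optimal policy. In Section IV, we compute a patrol that competes with this unknown walk; this is the main technical step. In Section V, we turn patrols into a feedback policy and prove (1). Sections VI and VII give consequences and limits.

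## II. Preliminaries

In this section we define the problem and recall two known tools. Constants in $O(\cdot)$ are absolute.

### A. The Surveillance Problem

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ sites and diameter $D$. In one step the robot stays in place or crosses an edge. A step from $x$ to $y$ costs $c(x,y)=c(y,x)\in[0,1]$, with $c(x,x)=0$. A complete graph gives the MAB problem with switching costs.

The catalog $\mathcal F\subset[0,1]^V$ contains $M\ge2$ maps, and $f^*=\max_x f(x)$. An unknown sequence $f_1,\dots,f_T\in\mathcal F$ is fixed in advance and changes at most $\zeta$ times, where $1\le\zeta<T$. Its maximal constant intervals are called *segments*. The robot starts at $x_0$. At time $t$ it steps to $x_t$ and reads $y_t=f_t(x_t)+\sigma\xi_t$, where the $\xi_t$ are independent standard normal variables. Its regret is

$$
\mathbb E\sum_{t=1}^T\big(f_t^*-f_t(x_t)+c(x_{t-1},x_t)\big).
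$$

Policies may randomize and know everything except the sequence. As in [1], they know $\zeta$. The minimax regret $R^*$ is the infimum over policies of the maximum regret over sequences. "Polynomial time" means polynomial in $N$, $M$, $T$, and the encoding length of the input.

We use the parameters

$$
J=\lceil\zeta/2\rceil,\qquad n=\lfloor T/J\rfloor,\qquad \kappa=\min\{\sigma\sqrt n,\ \sigma^2/\delta\},\qquad \rho=R^*/\zeta+D+\kappa .
$$

Since $T/(2\zeta)\le n\le 2T/\zeta$, it suffices to prove a regret bound of $O(\Lambda^{11}\zeta\rho)$. The algorithm does not know $\rho$.

### B. Walks and Evidence

A *walk* $P=(x_1,\dots,x_\ell)$ is a sequence of sites joined by steps, and $|P|=\ell$ is its number of visits. Subwalks are contiguous. For site weights $a\ge0$, define

$$
a[P]=\sum_{t=1}^{\ell}a(x_t)+\sum_{t=2}^{\ell}c(x_{t-1},x_t).
$$

The *loss* of $P$ under $f$ is $L_f(P)=(f^*-f)[P]$.

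A *reference* is a map $h$ with $h(x)\in\{f(x):f\in\mathcal F\}$ at every site. As in [10], it need not belong to $\mathcal F$. Given $h$, the *evidence* that $P$ collects about $f$ is

$$
I_f(P)=\sigma^{-2}\sum_t\big(f(x_t)-h(x_t)\big)^2 .
$$

Set $b=1/(4\Lambda)$ and $B=192\Lambda$. We call $P$ *$f$-quiet* if $I_f(P)\le b$, and *$f$-blind* if $I_f(P)<B$. The first threshold will limit what any policy can detect. The second is what our policy needs for detection.

Each nonzero value of $|f-h|$ is at least $\delta$. Together with the Cauchy–Schwarz inequality, this gives, for $u\ge1$,

$$
|P|\le n,\quad I_f(P)\le u\quad\Longrightarrow\quad\sum_t|f-h|(x_t)\le u\kappa. \tag{2}
$$

### C. Two Known Tools

*Submodular orienteering* ([14]; see [15, Theorem 3.1]). The input is a metric on $u$ points, a root, a nonnegative monotone submodular function on sets of points, and a budget $Y$. A polynomial-time algorithm finds a rooted path of length $O(\log^3u)\,Y$ whose value is at least $1/\gamma$ times that of every rooted path of length at most $Y$. Here $\gamma$ is an absolute constant.

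*Multiplicative weights* [16]. Suppose that in round $j$ we choose a probability vector $\mu_j$ on $\mathcal F$ and then see a vector $u_j\in[0,U]^{\mathcal F}$, which may depend on $\mu_j$. An efficient rule ensures that, after $O(U^2\log M)$ rounds, the average of $u_j(f)$ exceeds the average of $\langle\mu_j,u_j\rangle$ by at most $1/8$ for every $f$.

## III. Surveillance with Change Points: A Benchmark Walk

We first show that a good policy implies the existence of a good walk for every reference. The walk stays near some reward level $v$, and it frequently checks every map whose peak is well above $v$. Let $Z_f(P)$ be the number of pairs $s\le t$ for which $(x_s,\dots,x_t)$ is $f$-quiet.

*Lemma 1 (**Benchmark walk**):* For every reference $h$, there are a random level $v\in\{f^*:f\in\mathcal F\}$ and a random walk $P$, with $1\le|P|\le n$, such that the following statements hold for every $f\in\mathcal F$:

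(i) $\mathbb E\,(v-h)^+[P]=O(\rho)$;

(ii) $\mathbb E\big[(f^*-v)^+Z_f(P)/|P|\big]=O(\Lambda\rho)$;

(iii) with probability at least $1/2$, either $|P|=n$ or $P$ is not $f$-quiet.

*Proof:* *Step 1: one change.* Put $r=(R^*+1)/J\le2\rho$. We claim that some $n$-step policy $\pi^\circ$, free to choose its first site, has regret at most $r$ on every sequence with at most one change.

Suppose not. Take a $T$-step policy with worst-case regret below $R^*+1$, and consider $J$ consecutive blocks of $n$ steps. Once the maps in earlier blocks are fixed, its behavior in the next block is a randomized $n$-step policy. We can therefore choose the maps block by block, with at most one change inside each, so that every block contributes more than $r$. This uses at most $2J-1\le\zeta$ changes, a contradiction.

*Step 2: change of measure.* Run $\pi^\circ$ on readings generated from $h$, and let $X=(X_1,\dots,X_n)$ be its walk. Fix $g,f\in\mathcal F$ and a time $s$. Let $Q$ be the longest $f$-quiet subwalk of $X$ starting at $s$, possibly empty. We claim that

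$$
\mathbb E\big[\mathbf 1(X_{1:s-1}\text{ is $g$-quiet})\,L_f(Q)\big]\le3r+2. \tag{3}
$$

Let $\mathbb P'$ be the law of the interaction when the map is $g$ before time $s$ and $f$ from then on. For $t\ge s$, let $\mathcal A_t$ be the event that $X_{1:s-1}$ is $g$-quiet and $X_{s:t}$ is $f$-quiet. Let $\ell_t\in[0,2]$ be the contribution of time $t$ to $L_f(X_{s:n})$. Both are determined by the policy's random seed and its first $t-1$ readings.

On these data, $\log(d\mathbb P'/d\mathbb P)=S-U/2$, where $S=\sum_{j<t}d_j\xi_j$ and $U=\sum_{j<t}d_j^2$. Here $\sigma d_j$ is the difference of the two means at $X_j$. On $\mathcal A_t$ we have $U\le2b$. The variable $\exp(-S/(2b)-U/(8b^2))$ has mean one, so

$$
\mathbb P(S\le-1,\ U\le2b)\le e^{-1/(4b)}\le1/T .
$$

On the rest of $\mathcal A_t$, the likelihood ratio is at least $e^{-1-b}\ge1/3$. Hence $\mathbb E[\ell_t\mathbf 1(\mathcal A_t)]\le3\,\mathbb E'[\ell_t]+2/T$. Summing over $t$ proves (3).

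*Step 3: the background map.* Let $e_f$ be the first time $t$ at which $X_{1:t}$ is not $f$-quiet, with $e_f=n$ if there is no such time. The matrix with entries $\mathbb P(e_g>e_f)-\mathbb P(e_f>e_g)$ is skew-symmetric, so its zero-sum game has value zero. An optimal mixed strategy, called a maximal lottery in [17], gives a random map $g$, independent of $X$, such that

$$
\mathbb P(e_g\ge e_f)\ge1/2\quad\text{for every }f.
$$

Set $v=g^*$ and $P=X_{1:e_g}$. The third statement follows.

Let $\Gamma=|v-h|[P]$. Apart from its last visit, $P$ is $g$-quiet. Since $|v-h|\le(g^*-g)+|g-h|$, inequality (2) and inequality (3) with $s=1$, $f=g$ give $\mathbb E\Gamma\le3r+\kappa+4$. This proves the first statement.

For $s\le|P|$, let $Q_s$ be the longest $f$-quiet subwalk of $P$ starting at $s$. Summing $f^*-v\le(f^*-f)+|f-h|+|h-v|$ along $Q_s$ gives

$$
(f^*-v)^+|Q_s|\le L_f(Q_s)+\kappa+\Gamma .
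$$

The event $s\le|P|$ implies that $X_{1:s-1}$ is $g$-quiet. By (3), $\mathbb E[\mathbf 1(s\le|P|)(f^*-v)^+|Q_s|]=O(\rho)$. Finally, $Z_f(P)/|P|\le\sum_{s\le|P|}|Q_s|/s$ and $\sum_{s\le n}1/s\le\Lambda$. This proves the second statement. ■

## IV. Surveillance with Change Points: A Patrol Planning Approach

We now fix a reference $h$ and compute a patrol that competes with the benchmark walk. For weights $p\ge0$ on $\mathcal F$, we write $p\{\cdots\}$ for the total weight of a set of maps.

### A. Inspection Tours

A *circuit* is a walk whose first and last sites coincide. Circuits at the same site can be concatenated at no extra cost.

*Lemma 2 (**Inspection tours**):* There is an integer $\alpha=O(\Lambda^6)$ with the following property. Given site weights $a$, map weights $p$, a site $x$, a positive budget $\beta\ge a(x)$, and a positive integer $\ell\le2T$, one can find in polynomial time a circuit $\tau$ at $x$ such that:

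(i) $|\tau|\le\alpha\ell$ and $a[\tau]\le\alpha\beta$;

(ii) for every walk $Q$ through $x$ with $|Q|\le\ell$ and $a[Q]\le\beta$,

$$
p\{f:\tau\text{ is $f$-blind}\}\le\tfrac{10}{9}\,p\{f:Q\text{ is $f$-quiet}\}+\frac{p(\mathcal F)}{100T}.
$$

*Proof:* Put $a'=a+\beta/\ell$. Give a step from $y$ to $z$, including a stay, the length $c(y,z)+(a'(y)+a'(z))/2$. Define a metric on $V\times\{1,\dots,\ell\}$ as follows: the distance between distinct points $(y,i)$ and $(z,j)$ is the least length of a walk from $y$ to $z$ with at least one step. The root is $(x,1)$.

By numbering the visits to each site, a walk $Q$ as in (ii) becomes a path of length at most $2\beta$ that passes through the root. Its points therefore lie on a rooted path of length at most $4\beta$. Conversely, a rooted path of length $Y$ can be expanded into a walk and retraced. This gives a circuit at $x$ with $a'$-weight at most $2Y+2\beta$ and a separate visit for each point of the path.

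We build circuits in rounds. Let $\mathcal U$ be the set of maps whose total evidence from earlier rounds is less than $b$. Apply submodular orienteering with budget $4\beta$ to

$$
\Psi(S)=\sum_{f\in\mathcal U}p_f\min\{1,\ I_f(S)/b\},
$$

where $I_f(S)$ sums the evidence over the points of $S$. Let $q$ be the least value of $p\{f:Q\text{ is $f$-quiet}\}$ among the walks in (ii). The round obtains value at least $(p(\mathcal U)-q)/\gamma$.

A map $f$ contributes at most $2p_f$ to the values of all rounds together. Thus a batch of $\lceil20\gamma\rceil$ rounds gives

$$
p(\mathcal U_{\rm after})\le q+p(\mathcal U_{\rm before})/10 .
$$

After $O(\Lambda)$ batches, $p(\mathcal U)\le\frac{10}{9}q+p(\mathcal F)/(100T)$.

Concatenate the circuits, and repeat the result $\lceil B/b\rceil=O(\Lambda^2)$ times to obtain $\tau$. Every map outside $\mathcal U$ now has evidence at least $B$, which proves (ii). Moreover, $a'[\tau]=O(\Lambda^3\cdot\Lambda\cdot\Lambda^2)\beta$. This proves (i), because $a'\ge a$ and $a'\ge\beta/\ell$. ■

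### B. The Interleaving Algorithm

Different maps must be checked at different frequencies, and frequent checks must continue during the long tours needed for infrequent ones. The tours therefore cannot be planned independently. A direct recursion over time scales would multiply the approximation ratio by $\alpha$ at each scale.

Instead, we add to each site's weight the amortized price of making short tours from that site. Longer tours then avoid places where the short ones are expensive. We also schedule all tours less often than the benchmark does, by the factor

$$
A=4\alpha\Lambda .
$$

This factor is paid once, and it reduces the growth in weight at each scale to a factor $1+1/\Lambda$.

The algorithm receives a probability vector $\mu$ on $\mathcal F$. It tries every level $v\in\{f^*:f\in\mathcal F\}$, length $\lambda\in\{1,\dots,n\}$, power of two $\theta\in[1,8T]$, and site $z$. For each choice it performs four steps.

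(i) *Initialization.* Set $K=\lfloor\log_2\lambda\rfloor$, $p_f=\mu_f(f^*-v)^+$, and $a_0=(v-h)^++1/\lambda$.

(ii) *Pricing.* For $k=0,\dots,K$, define the penalty of a circuit $\tau$ by

$$
\operatorname{pen}_k(\tau)=\frac{A4^k}{\lambda}\,p\{f:\tau\text{ is $f$-blind}\}.
$$

At each site $x$, apply Lemma 2 with weights $a_k$ and $p$, with $\ell=2^{k+1}$, and with each budget $\beta=2^ja_k(x)$, $j\ge0$, up to $2^{k+2}(1+\max a_k)$. Let $\tau_k(x)$ minimize $a_k[\tau]+\operatorname{pen}_k(\tau)$ among the resulting circuits, and let $\varphi_k(x)$ be the minimum. Set

$$
a_{k+1}=a_k+\frac{\varphi_k}{A2^k}.
$$

(iii) *Backbone.* Discard this choice if $a_{K+1}(z)>30\Lambda\theta/\lambda$. Otherwise apply Lemma 2 at $z$ with weights $a_{K+1}$ and $\mu$, with $\ell=\lambda$, and with $\beta=30\Lambda\theta$. Append stays at $z$ until there are exactly $A\lambda$ visits. Call the result $W_{K+1}$.

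(iv) *Insertion.* For $k=K,\dots,0$, cut $W_{k+1}$ into blocks with between $A2^k$ and $2A2^k$ visits. In each block, choose a visit $x$ that minimizes $\varphi_k$, and insert $\tau_k(x)$ directly after it. Call the result $W_k$. Output $W_0$.

The budget $\beta=a_k(x)$ shows that $a_{k+1}\le2a_k+1$. All site weights therefore lie between $1/T$ and a polynomial in $T$, and the algorithm runs in polynomial time.

### C. Analysis of the Interleaving Algorithm

Repeat a circuit $W$ periodically. Let $W_{f,i}$ be the longest $f$-blind subwalk that starts at position $i$ and has at most $\min\{|W|,n\}$ visits. Define

$$
\bar L_f(W)=\frac1{|W|}\sum_{i=1}^{|W|}L_f(W_{f,i}).
$$

We say that $W$ *settles* $f$ if $|W|\ge n$ or $I_f(W)\ge B$.

*Lemma 3 (**Performance of the interleaving algorithm**):* For every $\mu$, the following statements hold for at least one output $W$:

(i) $\sum_f\mu_f\bar L_f(W)=O(\Lambda^9\rho)$;

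(ii) $\mu\{f:W\text{ does not settle }f\}\le5/8$.

*Proof:* Take $(v,P)$ from Lemma 1. By Markov's inequality, with probability at least $1/11$,

$$
\mu\{f:|P|<n\text{ and $P$ is $f$-quiet}\}\le0.55. \tag{4}
$$

The variable $(v-h)^+[P]+\sum_fp_fZ_f(P)/|P|$ is at most $3T$ and has mean $O(\Lambda\rho)$. It exceeds twelve times its mean with probability at most $1/12$. We may thus fix a realization satisfying (4) and a power of two $\theta=O(\Lambda\rho)$ in $[1,8T]$ such that, with $\lambda=|P|$,

$$
a_0[P]\le2\theta,\qquad\sum_fp_fZ_f(P)\le\lambda\theta. \tag{5}
$$

We analyze the run with these values of $v$, $\lambda$, and $\theta$.

*Step 1: the benchmark remains cheap.* Cut $P$ into pieces $Q$ with $2^k\le|Q|<2^{k+1}$. Write $q(Q)=p\{f:Q\text{ is $f$-quiet}\}$. An $f$-quiet piece contributes at least $4^k/2$ to $Z_f(P)$, so (5) gives $\sum_Qq(Q)\le2\lambda\theta/4^k$.

For a site $x$ of $Q$, one of the budgets tried at $x$ lies between $a_k[Q]$ and $2a_k[Q]$. Since $p(\mathcal F)\le1$, Lemma 2 yields

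$$
\varphi_k(x)\le2\alpha\,a_k[Q]+\frac{A4^k}{\lambda}\Big(2q(Q)+\frac1T\Big).
$$

Sum over the visits of $P$ and divide by $A2^k$ to obtain

$$
a_{k+1}[P]\le\Big(1+\frac{4\alpha}{A}\Big)a_k[P]+8\theta+\frac{2^k}{T}\le\Big(1+\frac1\Lambda\Big)a_k[P]+9\theta .
$$

Since $K+1\le\Lambda$, we conclude that $a_{K+1}[P]\le30\Lambda\theta$.

Choose $z$ to minimize $a_{K+1}$ on $P$. This choice is not discarded, and $P$ is an admissible comparison walk in the backbone step. Let $W=W_0$ be the output. If $\lambda=n$, then $W$ settles every map. Otherwise, since insertions only add evidence, Lemma 2 and (4) bound the weight of the unsettled maps by $\frac{10}{9}(0.55)+0.01<5/8$. This proves (ii).

*Step 2: the prices pay for the insertions.* Let $\Pi_k$ be the total penalty of the tours inserted at scale $k$. The minimum of $\varphi_k$ over a block is at most its sum over that block divided by $A2^k$. Hence

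$$
a_k[W_k]+\Pi_k\le a_{k+1}[W_{k+1}].
$$

The backbone has weight at most $(\alpha+A)\,30\Lambda\theta$. Telescoping gives

$$
a_0[W]+\sum_k\Pi_k\le60A\Lambda\theta. \tag{6}
$$

*Step 3: the insertions cause little delay.* A subwalk of $W_{j+1}$ with $u\ge A2^j$ visits meets at most $3u/(A2^j)$ blocks of scale $j$. Each block receives at most $\alpha2^{j+1}$ new visits. The subwalk therefore grows by a factor of at most $1+6\alpha/A=1+3/(2\Lambda)$ at this scale, and by a factor below $5$ over all remaining scales.

Consequently, $A\lambda\le|W|\le10A2^K$. The blocks of scale $k$, together with everything inserted into them, partition $W$ into parts with at most $10A2^k$ visits. Each part contains all visits of its scale-$k$ tour.

*Step 4: blind subwalks are short.* Let $m_k(f)$ count the $f$-blind tours inserted at scale $k$, and put $w_{f,i}=|W_{f,i}|$. If $w_{f,i}\ge20A2^k$, then $W_{f,i}$ contains the whole of the next scale-$k$ part in cyclic order. The tour of that part must be $f$-blind. At most $10A2^km_k(f)$ positions $i$ have this property. Also,

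$$
w_{f,i}\le20A+\sum_{k=0}^K20A2^k\,\mathbf 1(w_{f,i}\ge20A2^k).
$$

Using $\sum_fp_fm_k(f)=\lambda\Pi_k/(A4^k)$ and $|W|\ge A\lambda$, we get

$$
\sum_fp_f\frac1{|W|}\sum_iw_{f,i}\le20A+200\sum_k\Pi_k. \tag{7}
$$

Finally, $f^*-f\le(f^*-v)^++(v-h)^++|h-f|$. The walk $W_{f,i}$ uses at most one lap of $W$, so (2) gives

$$
L_f(W_{f,i})\le(f^*-v)^+w_{f,i}+a_0[W]+B\kappa .
$$

Average over $i$ and over $f\sim\mu$. By (6) and (7), the result is $O(A\Lambda\theta+B\kappa)=O(\Lambda^9\rho)$. This proves (i). ■

### D. From Circuits to Patrols

Lemma 3 controls an average over maps and starting positions. Randomization gives a guarantee for each map and each starting time.

*Theorem 1 (**Patrol planning**):* For every reference $h$ and current site, one can sample in polynomial time the robot's next $n$ visits, called a *patrol*, with the following property. For every $f\in\mathcal F$ and $s\in\{1,\dots,n\}$, the longest $f$-blind subwalk starting at $s$ has expected loss $O(\Lambda^9\rho)$ under $f$.

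*Proof:* For a trial value $Y\ge1$, define

$$
u_W(f)=\frac{\bar L_f(W)}{8Y}+\mathbf 1(W\text{ does not settle }f)\in[0,2T].
$$

Run multiplicative weights. In each round, respond to $\mu$ with the output $W$ of the interleaving algorithm that minimizes $\langle\mu,u_W\rangle$. Once $Y$ exceeds the bound in Lemma 3(i), this minimum is at most $3/4$. The uniform distribution on the responses then satisfies $\mathbb E\,u_W(f)\le7/8$ for every $f$.

This condition can be checked, so we double $Y$ until it holds. We obtain $Y=O(\Lambda^9\rho)$ and an explicit distribution on circuits with

$$
\mathbb E\,\bar L_f(W)\le7Y,\qquad\mathbb P(W\text{ settles }f)\ge1/8\quad\text{for every }f. \tag{8}
$$

Let $m$ be the largest integer at most $n$ with $\mathbb P(|W|\ge m)\ge1/16$. A *sweep* draws $W$ and a uniform position on it. The robot travels to that position in exactly $D$ steps, waiting if necessary, and then follows the repeated circuit from that position for $\min\{|W|,m\}$ visits. The patrol consists of sweeps with independent draws, truncated after $n$ visits.

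Conditional on all earlier sweeps, a sweep has three properties.

(a) It has at most $m+D$ visits, and exactly that many with probability at least $1/16$.

(b) With probability at least $1/16$, it has at least $n$ visits or is not $f$-blind. For $m=n$ this follows from (a). For $m<n$ it follows from (8) and $\mathbb P(|W|>m)<1/16$.

(c) Its longest $f$-blind subwalk starting at any fixed offset has expected loss at most $7Y+2D$. Indeed, travel contributes at most $2D$, and the position on the circuit at a fixed offset is uniform given $W$.

The sweep containing time $s$ starts within a fixed window of $m+D$ times. By (a), the expected number of sweeps starting in that window is at most $16$. Summing (c) over the possible starting times bounds the expected contribution of this sweep by $16(7Y+2D)$.

By (b), the blind subwalk reaches the $j$th later sweep with probability at most $(15/16)^{j-1}$. By (c), the later sweeps and the steps joining them contribute at most $16(7Y+2D+1)$ in expectation. Since $D\le\rho$, the theorem follows. ■

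## V. Surveillance with Change Points: A Median Patrol Strategy

We now choose the reference from the readings. Planning against the majority outcome is the approach of [11, 12], and we use the pointwise median as its real-valued counterpart. We also align phases with dyadic intervals, as in [18]. This limits the number of patrols that can meet any one change point.

### A. The Median Patrol Algorithm

Put $H=6\Lambda$, so that $B=32H$. The algorithm maintains a candidate set $\mathcal S$, initially $\mathcal F$. In a phase beginning at time $t_0$, it:

(i) sets $\mathcal S_0=\mathcal S$ and lets $h(x)$ be the lower median of the values $g(x)$, $g\in\mathcal S_0$;

(ii) sets the planned length of the phase to the largest power of two that divides $t_0$ and is at most $n$;

(iii) samples a fresh patrol for $h$ using Theorem 1 and follows it;

(iv) removes $g$ from $\mathcal S$ at time $t$ if, for some $f\in\mathcal F$ and $s\in\{t_0,\dots,t\}$,

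$$
\Omega_{s,t}(f,g):=\sum_{j=s}^t\frac{(y_j-g(x_j))^2-(y_j-f(x_j))^2}{2\sigma^2}\ge H;
$$

(v) ends the phase when $|\mathcal S|\le\frac23|\mathcal S_0|$ or the planned length is reached, and resets $\mathcal S$ to $\mathcal F$ if it is empty.

### B. Regret Analysis of the Median Patrol Algorithm

*Theorem 2 (**Regret of the median patrol algorithm**):* For every instance of the surveillance problem, the following statements hold:

(i) the median patrol algorithm runs in polynomial time;

(ii) on every sequence with at most $\zeta$ changes, its regret is bounded by (1).

*Proof:* The first statement follows from Theorem 1. For the second, fix the sequence of maps.

*Step 1: concentration.* Let $[s,t]$ lie in a segment with map $f$, and put $d_{s,t}(g)=\sigma^{-2}\sum_{j=s}^t(f-g)^2(x_j)$. The variable $\exp(-\Omega_{s,t}(f,g)/2+d_{s,t}(g)/8)$ has mean one. By Markov's inequality and a union bound, with probability at least $1-MT^2e^{-H/2}\ge1-1/T$,

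$$
\Omega_{s,t}(f,g)>d_{s,t}(g)/4-H \tag{9}
$$

for all such intervals and all $g\in\mathcal F$. The complementary event contributes at most $2$ to the regret. Assume (9) in Steps 2 and 3.

*Step 2: evidence ends a phase.* Suppose that $[s,t]$ lies in one phase and in a segment with map $f$, and that its walk has evidence $I\ge B$ about $f$. At every site, at least half of the maps $g\in\mathcal S_0$ satisfy $|g-f|\ge|h-f|$.

Let $I^g$ be the part of $I$ collected at sites where $g$ satisfies this inequality. Then $I^g\le I$, and the average of $I^g$ over $\mathcal S_0$ is at least $I/2$. At least one third of the candidates therefore satisfy

$$
d_{s,t}(g)\ge I^g\ge I/4\ge8H .
$$

By (9), they have all been removed by time $t$, and the phase ends.

Call the intersection of a phase and a segment a *piece*. We have shown that a piece with map $f$ is $f$-blind apart from its last visit. Its regret is thus at most $3$ plus the loss of the longest $f$-blind subwalk of the patrol starting where the piece starts.

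*Step 3: the number of phases.* By (9), a test on an interval inside a segment never removes that segment's map. A change must therefore occur between any initialization of $\mathcal S$ and the next reset. There are at most $\zeta$ resets, and hence at most $(\zeta+1)(1+\log_{3/2}M)=O(\zeta\Lambda)$ phases end because $\mathcal S$ shrinks.

When a phase reaches its planned length, the next planned length is at least twice as large, unless it was already maximal. The maximal length exceeds $n/2$, so at most $2T/n\le4\zeta$ phases complete it. The total number of phases is therefore at most a deterministic number $\Phi=O(\zeta\Lambda^2)$.

*Step 4: summation.* Every piece begins at the start of a phase or at a change point. Apply Theorem 1 conditionally at the start of each of the first $\Phi$ phases. Pieces of the first kind contribute $O(\Phi\Lambda^9\rho)$ in expectation.

For a change point $u$, we sum the bound from Step 2 over all phases whose *planned* interval contains $u$, whether or not they last until $u$. Membership in this sum and the offset of $u$ are determined before the phase's patrol is drawn. Theorem 1 thus applies conditionally to each term. There is at most one such phase for each planned length, so there are at most $\Lambda$ terms. Pieces of the second kind contribute $O(\zeta\Lambda^{10}\rho)$.

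The regret is $O(\Lambda^{11}\zeta\rho)$, which proves (1). ■

## VI. Illustrations

*Corollary 1 (**Consequences for surveillance**):* The following statements hold.

(i) Suppose that $T\ge\zeta D$ and $\sigma^2\le\delta D$. Suppose also that, for some $\Delta\in(0,1]$, two maps have sets $\{x:f(x)>f^*-\Delta\}$ at distance at least $D/2$. Then the regret of the median patrol algorithm is $O(\Lambda^{11}R^*/\Delta)$.

(ii) Suppose that the true maps lie in a possibly infinite family $\mathcal F'\subset[0,1]^V$, and that $\mathcal F\subset\mathcal F'$ approximates each of them within $\min\{1,\sigma\}/T^2$ at every site. Then (1) holds with the minimax regret of $\mathcal F'$ and the noise term $\sigma\sqrt{\zeta T}$.

(iii) Consider $k$ robots that share independent readings and move on a connected undirected graph of joint configurations, with step costs as in Section II. Let the team reward be the average or the maximum of the map's values at the robots' sites. Then Theorem 2 holds, with $N$, $D$, and $R^*$ referring to the joint problem.

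*Proof:* For (i), divide time into $\zeta$ blocks of at least $D$ steps. In each block, choose one of the two maps independently and uniformly. The robot's first site in a block is independent of this choice and has distance at least $D/4$ from one of the two sets. Hence $R^*\ge\Delta\zeta D/8$, which absorbs both additive terms.

For (ii), round each true map to $\mathcal F$. By Pinsker's inequality, the law of the interaction changes by at most $T^{-3/2}$ in total variation. Each step's regret changes by at most $2/T^2$, so the total changes by $O(1)$. The minimax regret of $\mathcal F$ is at most that of $\mathcal F'$.

For (iii), take medians at the original sites, and sum evidence and log-likelihoods over the robots. In losses and site weights, interpret $f$ and $h$ as the corresponding team rewards. The difference between two team rewards is at most the Euclidean distance between the two vectors of mean readings. This distance is zero or at least $\delta$, so (2) still holds. The median argument applies to each reading separately, and all other steps are unchanged. ■

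Statement (i), with $\delta=\Delta=1$, covers binary presence maps of the kind proposed in [1]. Statement (ii) covers Lipschitz families with a fixed number of bounded parameters, such as the position, strength, and width of a source. Statement (iii) gives coordinated policies in polynomial time for every fixed team size, which addresses the multirobot question raised in [1].

In the numerical example of [1], all maps have the same peak value. For any such catalog, consider a policy that cycles through the peak sites and takes batches of $O(1+\sigma^2\delta^{-2}\log T)$ readings. It leaves a site when a batch mean is more than $\delta/2$ below the peak value. With probability at least $1-1/T$, every batch inside a segment gives the correct decision, so

$$
R^*=O\big(\zeta M(D+\sigma^2\delta^{-2}\log T)\big).
$$

For a fixed environment of this kind, Theorem 2 gives regret $\zeta\operatorname{polylog}T$, whereas the guarantee in [1] has order $\sqrt{\zeta T\log T}$. The median patrol algorithm needs no modification to obtain this rate.

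## VII. Limits on Planning and Adaptation

We use the theorem of Halperin and Krauthgamer [19] on the group Steiner problem. This problem asks for a cheapest rooted subtree that meets each of several given sets of vertices. For every $\varepsilon>0$, it admits no efficient $O(\log^{2-\varepsilon}m)$-approximation on inputs of size $m$, even on trees, unless NP has randomized quasi-polynomial-time algorithms.

*Theorem 3 (**Limits of the guarantee**):* The following statements hold:

(i) unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time policy satisfies (1) with $\Lambda^{1-\varepsilon}$ in place of $\Lambda^{11}$, for any fixed $\varepsilon\in(0,1)$;

(ii) for infinitely many $T$, there is an instance with three sites and three maps on which every policy that is not given $\zeta$ has, for some $\zeta$, worst-case regret $\Omega(T^{1/20}/\log T)$ times the expression in parentheses in (1).

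*Proof:* For (i), take a group Steiner instance of size $m$ on a tree. Guess a number $\tau$ between the optimum and twice the optimum, and delete vertices farther than $\tau$ from the root. Round the edge lengths up to positive multiples of $\tau/m$ and subdivide them into unit edges. The new tree has diameter at most $4m$ and a solution with at most $2m$ edges.

Let the maps be the indicators of the groups. Start the robot at the root, with $c=0$, $\zeta=1$, $T=m^2$, and $\sigma=1/T$. A policy that walks around the optimal subtree, pausing while its reading exceeds $1/2$, has regret $O(m)$. The hypothetical policy would therefore have regret at most $U=O(m\log^{1-\varepsilon}m)$.

Simulate it with readings of mean zero. Until it first visits a given group, its behavior has the same law as under that group's indicator, where each step loses one unit. It thus reaches the group within $2U+1$ steps with probability at least $1/2$. With probability at least $1/2$, the union of $O(\log m)$ independent runs of this length meets every group. This is an $O(\log^{2-\varepsilon}m)$-approximation, contradicting [19].

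For (ii), let $T=q^{20}$ for an integer $q\ge2$, and let $\sigma=1$. Take a triangle with unit switching costs and the maps

$$
f_0=\big(\tfrac12,\ \tfrac12-q^{-11},\ 0\big),\qquad f_\pm=\big(\tfrac12\pm q^{-4},\ 0,\ 1\big).
$$

Consider a policy that waits at a home site and moves to site 3 when a batch of readings indicates $f_\pm$. It returns when a batch at site 3 indicates $f_0$. Batches of size $O(q^8\log q)$ suffice at site 1, and batches of size $O(\log q)$ suffice elsewhere. With home at site 1, the expression in (1) is $O(q^8\log q)$ for $\zeta=1$. With home at site 2, it is $O(q^9)$ for $\zeta=q^4+1$, since $\delta=q^{-4}$.

Now run any policy under the constant map $f_0$, and divide time into $q^{10}$ windows of length $q^{10}$. A window not spent entirely at site 1 costs at least $1/q$. Either the regret is at least $q^9/2$, which proves the claim for $\zeta=1$, or some window is spent entirely at site 1 with probability at least $1/2$.

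In the second case, divide that window into $q^4$ blocks of length $q^6$. Use $f_+$ or $f_-$ on each block according to independent fair coins, and use $f_0$ elsewhere. There are at most $q^4+1$ changes. The $\chi^2$ divergence of the potential readings at site 1 from their law under $f_0$ is

$$
\cosh(q^{-2})^{q^4}-1\le e^{1/2}-1,
$$

so the total variation distance is below $0.41$. The robot still spends the whole window at site 1 with probability at least $0.09$. Some choice of the coins therefore gives regret $\Omega(q^{10})$, which proves the claim. ■

Statement (ii) contrasts with the case of unrelated arms and free movement, where an unknown number of changes costs only logarithmic factors [3].

## VIII. Conclusions

We showed that one polynomial-time planner competes with the minimax policy for every graph and every catalog of feature maps in an abruptly changing world. The proof reduces feedback policies to open-loop patrols, and it builds those patrols by pricing short inspections into the weights seen by longer ones.

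Several questions remain. The exponent $11$ is not optimized and is too large for the bound to be useful numerically; our hardness result rules out only exponents below $1$. We have absorbed the additive terms under the conditions of Corollary 1(i), but have not removed them in general. Finally, the construction relies on the ability to repeat an inspection, so events that move according to known dynamics will need a different argument.

## References

[1] V. Srivastava, P. Reverdy, and N. E. Leonard. Surveillance in an abruptly changing world via multiarmed bandits. In *IEEE Conference on Decision and Control*, 2014.

[2] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *Algorithmic Learning Theory*, 2011.

[3] P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *Conference on Learning Theory*, 2019.

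[4] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *Conference on Learning Theory*, 2021.

[5] A. Gerogiannis, Y.-H. Huang, S. Bose, and V. V. Veeravalli. Detection augmented learning in non-stationary bandit environments. *arXiv:2610.25782*, 2026.

[6] J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, M. Ghavamzadeh, and C. Boutilier. Non-stationary latent bandits. *arXiv:2012.00386*, 2020.

[7] T. Zhang, K. Johansson, and N. Li. Multi-armed bandit learning on a graph. *arXiv:2209.09419*, 2022.

[8] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *Advances in Neural Information Processing Systems*, 2017.

[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

[10] D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. In *Conference on Learning Theory*, 2023.

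[11] A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3), 2017.

[12] Z. W. Lim, D. Hsu, and W. S. Lee. Adaptive informative path planning in metric spaces. *The International Journal of Robotics Research*, 35(5), 2016.

[13] S. Alamdari, E. Fata, and S. L. Smith. Persistent monitoring in discrete environments: Minimizing the maximum weighted latency between observations. *The International Journal of Robotics Research*, 33(1), 2014.

[14] G. Calinescu and A. Zelikovsky. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*, 9(3), 2005.

[15] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *arXiv:1110.2207*, 2011.

[16] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

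[17] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *The Review of Economic Studies*, 51(4), 1984.

[18] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *International Conference on Machine Learning*, 2015.

[19] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *ACM Symposium on Theory of Computing*, 2003.
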